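# Round Complexity of Adaptive Tensor Completion for Quantum State Tomography with Matrix Product Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pauli coefficients of an $n$-qubit matrix product operator (MPO) form a tensor of low tensor-train rank, which turns quantum state tomography (QST) into a completion problem. In this paper, we ask how many rounds of adaptivity this problem requires when there is no incoherence condition and no warm start. For pure states of MPO bond dimension $r$, we prove that $2^{\Theta(n^{1/k})}$ Pauli observables are necessary and sufficient with $k$ rounds, for all fixed $k$ and $r\ge 9k^3$. We then show that this hierarchy ends at a level independent of the system size: $r$ rounds and $O(n^2r^3)$ exact expectation values always suffice. For polylogarithmic bond dimension $r\ge\log^3 n$, the cost falls from superpolynomial to almost linear at a sharp threshold of $\log n/\log\log n$ rounds. With unrestricted adaptivity, $3nr$ observables suffice. The upper bounds extend to low-rank mixed states, and a finite-shot version of the $k$-round scheme applies to every MPO state.

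## I. Introduction

### A. Background

Quantum state tomography recovers a density matrix from measurement data. One measure of its cost is the number of Pauli observables whose expectation values must be estimated. For an $n$-qubit state of matrix rank $R$, compressed sensing uses $O(Rn^22^n)$ random observables [2]. Matrix product states (MPS) and MPOs of fixed bond dimension have only $O(n)$ parameters, so one expects far fewer observables to suffice for them.

Existing guarantees of this kind use stronger measurements or restrict the state. Cramer et al. [3] learn any MPS by applying disentangling unitaries, and a version of logarithmic depth appears in [4]. Reconstruction from local marginals needs injectivity or an invertibility condition [3], [6]. Long-range observables extend it to GHZ-type states [5] and to states satisfying rank conditions for the chosen measurements [7]. Lidiak et al. [8] select Pauli observables adaptively by cross approximation. Their method is exact once suitable pivots are found, but the pivot search has no worst-case guarantee.

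Cai, Li, Zhang and Zhang [1] formulate MPO tomography as completion of the real Pauli coefficient tensor, and process uniformly sampled entries online. From a warm start, their algorithm needs a number of entries quadratic in $n$ when the incoherence parameter is treated as a constant. Their initialization uses at least order $2^n$ entries. They leave positivity out of the model, expecting it to matter little for the number of settings, and they suggest adaptive selection as a future direction.

Between uniform sampling and fully adaptive selection lies a further resource: the number of times the experiment must stop, process its data and choose new observables. Goldar et al. [9] separate nonadaptive from fully adaptive Pauli-basis tomography on a specially designed family of mixed states. To our knowledge, the dependence on the number of rounds has not been studied for MPO completion.

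### B. Main Results

We ask the following question. *How many rounds of adaptivity are needed to complete the coefficient tensor of a matrix product state from polynomially many entries?* As in [1], a measurement setting is one Pauli observable, that is, one entry of the tensor.

**Theorem 1** (Informal version of Theorems 2–4). *Consider all pure $n$-qubit states of MPO bond dimension at most $r$, where $r\ge2$. The number of exact Pauli expectation values needed for recovery obeys the following bounds.*

| Rounds | Sufficient | Necessary |
|---|---|---|
| $k$ | $n\,r^{2\lceil n^{1/k}\rceil}$ | $2^{n^{1/k}/4}/(11n)$, if $r\ge 9k^3$ |
| $r$ | $8n(n+1)r^3$ | |
| $n$ | $3nr$ | $(2-o(1))nr$, for deterministic exact recovery and fixed square $r$ |

*Our first main contribution is the lower bound for $k$ rounds.* It shows that no fixed number of rounds gives polynomial cost at every constant bond dimension, even for randomized schemes and constant accuracy. The hard states hide $k$ nested layers of relative phases, while their bond dimension grows only polynomially in $k$.

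*Our second main contribution is a scheme whose number of rounds does not depend on $n$.* It predicts all interval marginals by low-rank extension and tests the predictions in parallel. Together, the two results show that the number of rounds needed for polynomial cost is $r^{\Theta(1)}$.

None of the upper bounds assumes injectivity, incoherence, a bounded condition number or an initial estimate. They all rely on positivity, without which even fully adaptive completion has exponential cost.

### C. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $A^\dagger$ for the adjoint, $A^+$ for the pseudoinverse, and $\mathrm i=\sqrt{-1}$. Logarithms have base two, and $n\ge2$. The interior of an integer interval $J=[i,j]$ is $J^\circ=[i+1,j-1]$, which is empty if $|J|\le2$. A subspace and a matrix whose columns are an orthonormal basis of it share one symbol.

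## II. Preliminaries

### A. Coefficient Tensor and Matrix Product Operator

Let $\mathbb P_J=\{I,X,Y,Z\}^{\otimes J}$ be the set of Pauli strings on $J$, extended by identities outside $J$. Up to the normalization used in [1], the *coefficient tensor* of a density matrix $\rho$ is $\mathcal T(P)=\operatorname{Tr}(P\rho)$. Its restriction $\mathcal T_J$ to $\mathbb P_J$ encodes the marginal
$$\rho_J=2^{-|J|}\sum_{P\in\mathbb P_J}\mathcal T(P)P,\qquad \rho_\emptyset=1 .$$

*Separations.* For an interval $J$ and a cut between sites $c$ and $c+1$, define
$$H_c(J)=\big(\mathcal T(P\otimes P')\big)_{P\in\mathbb P_{J\cap[1,c]},\ P'\in\mathbb P_{J\cap[c+1,n]}},\qquad h_c(J)=\operatorname{rank}H_c(J).$$
The state is an MPO of bond dimension at most $r$ if $h_c([1,n])\le r$ for all $c$. Passing to submatrices then gives
$$1\le h_c(K)\le h_c(J)\le r\qquad\text{for }K\subseteq J. \tag{1}$$

Let $\mathbb S(n,r,R)$ be the set of $n$-qubit density matrices of bond dimension at most $r$ and matrix rank at most $R$. An MPS with Schmidt ranks at most $\chi$ lies in $\mathbb S(n,\chi^2,1)$.

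### B. Measurement in Rounds

**Definition 1.** A *$k$-round scheme* submits at most $k$ lists of Pauli strings. After each list it receives $\mathcal T(P)$ for every string $P$ in it. A list may depend on earlier answers and on internal randomness. Each submitted string is a *query*.

We denote by $Q_k(n,r)$ the least $m$ for which some $k$-round scheme with at most $m$ queries achieves $\|\widehat\rho-\rho\|_F\le1/2$ with probability at least $2/3$ for every $\rho\in\mathbb S(n,r,1)$.

A *shot* of $P$ is a $\pm1$ random variable with mean $\mathcal T(P)$. Shots can be simulated from the exact value, so lower bounds on $Q_k$ hold for any number of shots per observable.

## III. Bridging Positivity and Tensor Completion

### A. Limits of the Incoherence Condition

Every density matrix has $\mathcal T(I)=1$ and $\sum_P\mathcal T(P)^2\le2^n$. Its spikiness in the sense of [1] is therefore at least $2^{n/2}$. The parameter $\mu$ in [1, Theorem 3] is then at least $2^n$, and the step size permitted there is $O(4^{-n})$. A polynomial bound for physical states must come from another property.

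Low rank and Hermiticity are not enough. For a nonzero bit string $a$, the matrix
$$|0^n\rangle\langle0^n|+|0^n\rangle\langle a|+|a\rangle\langle0^n|$$
is Hermitian, with trace one, rank two and bond dimension at most three. Its coefficients differ from those of $|0^n\rangle\langle0^n|$ only on strings whose letters $X,Y$ occupy exactly the support of $a$. Finding $a$ is an unstructured search and takes $\Omega(2^n)$ queries, however many rounds are allowed.

### B. Supports of Marginals

Positivity excludes this example, because it confines each marginal to a space determined by smaller marginals. Let $V_J$ be the range of $\rho_J$.

**Proposition 1.** *Let $\rho\in\mathbb S(n,r,R)$ and let $J$ be an interval.*

*(a) $\dim V_J\le rR$, and $\dim V_{[1,j]}\le\sqrt r\,R$.*

*(b) If $J$ is partitioned into intervals $J_1,\dots,J_b$, then $V_J\subseteq V_{J_1}\otimes\cdots\otimes V_{J_b}$.*

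*(c) Every subspace $W\subseteq(\mathbb C^2)^{\otimes J}$ has a set $\mathbb D(W)\subseteq\mathbb P_J$ of $(\dim W)^2$ strings whose compressions $W^\dagger PW$ form a basis of the Hermitian matrices on $W$. If $V_J\subseteq W$, the values of $\mathcal T$ on $\mathbb D(W)$ determine $\rho_J$.*

*Proof.* Across the partition into $J$ and its complement, an MPO is a sum of $r^2$ product operators, or of $r$ if $J$ is a prefix. Part (a) thus follows from Lemma 1 in Section V.

For (b), let $\Pi_a$ project onto $V_{J_a}$. Since $\rho_J\succeq0$ and $\operatorname{Tr}(\rho_J(I-\Pi_a))=0$, we have $\Pi_a\rho_J=\rho_J$ for every $a$.

For (c), the compressions of all strings span the Hermitian matrices on $W$, so they contain a basis. If $\rho_J=WSW^\dagger$, then $\mathcal T(P)=\operatorname{Tr}(S\,W^\dagger PW)$, and these values on $\mathbb D(W)$ determine $S$. ∎

Some rank restriction is needed for *exact* recovery. The states $2^{-n}(I+P)$, $P\ne I$, have bond dimension at most two and require $\Omega(4^n)$ queries.

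## IV. Adaptive Completion for Quantum State Tomography

### A. Merging Along a Tree

Put $b=\lceil n^{1/k}\rceil$. Fix a rooted tree of height at most $k$ whose leaves are $1,\dots,n$ in order, and whose internal nodes have between $2$ and $b$ children. We identify each node with its interval of leaves.

> **Algorithm 1: Tree merging**
>
> Set $U_J=\mathbb C^2$ at every leaf. In round $t$, for every node $J$ of height $t$:
> 1. Let $W_J$ be the tensor product of the spaces $U_K$ over the children $K$ of $J$.
> 2. Query $\mathbb D(W_J)$, recover $\rho_J$, and set $U_J=V_J$.
>
> **Output:** the matrix recovered at the root.

The nested supports are those used in [3], [4]. Here they only guide the choice of observables, and no unitary is applied to the state. Propagating a small spanning set of strings is familiar from noncommutative identity testing [10].

**Theorem 2.** *Every $\rho\in\mathbb S(n,r,R)$ can be recovered exactly and deterministically*

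*(a) in $k$ rounds with at most $n\max\{2,rR\}^{2\lceil n^{1/k}\rceil}$ queries;*

*(b) in $n$ rounds with at most $3nrR^2$ queries.*

*Proof.* Algorithm 1 is correct by Proposition 1. The tree has fewer than $n$ internal nodes, and $\dim W_J\le\max\{2,rR\}^b$. This proves (a).

For (b), in round $j$ use $W=V_{[1,j-1]}\otimes\mathbb C^2$ and $\mathbb D(W)=\mathbb D(V_{[1,j-1]})\times\{I,X,Y,Z\}$. The values of strings ending in $I$ are already known, which leaves at most $3rR^2$ queries. ∎

*Remark 1 (Optimality for pure states).* Let $r=\chi^2$. The pure states with Schmidt ranks $\chi_c=\min\{\chi,2^c,2^{n-c}\}$ form a smooth manifold [13] of real dimension
$$2\sum_{c=1}^n(2\chi_{c-1}\chi_c-\chi_c^2)=2nr-O(r\log 2r).$$
Choose a point near which each of the finitely many maps $\rho\mapsto(\mathcal T(P))_{P\in\mathbb D}$, $\mathbb D\subseteq\mathbb P_{[1,n]}$, has constant rank. If a deterministic scheme makes fewer queries there than this dimension, the constant rank theorem gives another state with the same answers. Thus, for fixed $r$, part (b) is within a factor $3/2+o(1)$ of optimal for deterministic exact recovery.

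### B. Lower Bound for $k$ Rounds

The exponent $1/k$ in Theorem 2 cannot be improved.

**Theorem 3** (Round hierarchy). *For all $k\ge1$ and $r\ge9k^3$,*
$$Q_k(n,r)\ \ge\ \frac{2^{\,n^{1/k}/4}}{11\,n}.$$

The hard state is built on a tree, and each node stores a relative phase between two branches. A query detects this phase only if it avoids a zero at every child, and the zeros are located by the children's phases. A round with few queries therefore uncovers only one layer. Only one branch at each node is recursive, so the Schmidt rank grows additively with the height. The final step of the proof is a round-by-round simulation in the spirit of pointer chasing [11].

### C. A Number of Rounds Independent of the System Size

The bond dimension in Theorem 3 grows with $k$. We now show that it has to.

**Definition 2.** A nonempty interval $J=[i,j]$ is *flat* if $h_c(J)=h_c(J^\circ)$ for some $i\le c<j$. Otherwise it is *critical*. In particular, single sites are critical.

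Suppose $i<j$, and a real tensor is specified on $\mathbb P_{[i,j-1]}\cup\mathbb P_{[i+1,j]}$. In its separation at a cut $i\le c<j$, list first the rows with an identity at site $i$ and the columns with an identity at site $j$. The separation becomes
$$\begin{pmatrix}A&B\\ C&\ast\end{pmatrix}, \tag{2}$$
where only the last block is unspecified. Call $c$ *admissible* if $A$, $(A\ \ B)$ and $\binom AC$ have equal rank. The *extension* at an admissible cut fills the last block with $CA^+B$.

This is the skeleton formula of MPO reconstruction [6], [7], and our terminology follows flat extensions of moment matrices [12]. Lemma 2 shows that all admissible cuts give the same extension, which is correct when $J$ is flat. The algorithm does not know which intervals are flat, so it tests its predictions.

> **Algorithm 2: Predict and verify**
>
> Initially only the empty interval is *known*. Repeat the following $r$ times.
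> 1. *Predict.* Discard old predictions and process the intervals $J=[i,j]$ by increasing length. If $J$ is known, set $\widehat\rho_J=\rho_J$. Otherwise, if $i<j$ and the predictions on $[i,j-1]$ and $[i+1,j]$ exist and have an admissible cut, let $\widehat\rho_J$ be their extension. In all other cases leave it undefined.
> 2. *Query.* For every nonempty $J$ such that $\widehat\rho_{J^\circ}$ exists and has rank at most $rR$, query $\mathbb D(W_J)$. Here $W_J=\mathbb C^2\otimes\operatorname{range}(\widehat\rho_{J^\circ})\otimes\mathbb C^2$, or $W_J=\mathbb C^2$ if $|J|=1$. These queries form one round.
> 3. *Verify.* Process the queried intervals by increasing length. If all proper subintervals of $J$ are known and $\widehat\rho_{J^\circ}=\rho_{J^\circ}$, recover $\rho_J$ from the answers and declare $J$ known.
>
> **Output:** $\widehat\rho_{[1,n]}$ after one more prediction step.

**Theorem 4.** *For every $\rho\in\mathbb S(n,r,R)$, Algorithm 2 outputs $\rho$ exactly. It uses $r$ rounds and at most $8n(n+1)r^3R^2$ queries.*

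**Corollary 1.** *(a) For fixed $k$ and $r\ge9k^3$, we have $\log Q_k(n,r)=\Theta(n^{1/k})$.*

*(b) For fixed $r$, the least $k$ with $Q_k(n,r)\le n^{O(1)}$ satisfies $(r/9)^{1/3}<k\le r$.*

*(c) Let $\log^3n\le r\le(\log n)^{O(1)}$ and fix $0<\gamma<1$. Then*
$$Q_k(n,r)\ge n^{\omega(1)}\ \text{ if }\ k\le(1-\gamma)\frac{\log n}{\log\log n},\qquad Q_k(n,r)\le n^{1+o(1)}\ \text{ if }\ k\ge(1+\gamma)\frac{\log n}{\log\log n}.$$

*Proof.* Parts (a) and (b) combine Theorems 2–4. In the first case of (c), $n^{1/k}\ge(\log n)^{1/(1-\gamma)}$ and $9k^3\le r$ for large $n$, so Theorem 3 applies. In the second case, $\lceil n^{1/k}\rceil\log r=o(\log n)$, so Theorem 2(a) applies. ∎

### D. Finite Shots and States of Arbitrary Rank

Algorithm 1 has a stable version. It combines the importance sampling of direct fidelity estimation [14], [15] with truncation of small marginal eigenvalues, as in agnostic MPS learning [16].

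**Theorem 5.** *Let $0<\epsilon,\delta<1$ and $D=\max\{2,\min\{rR,\,7nr/\epsilon^2\}\}$. There is a $k$-round scheme that measures at most*
$$\frac{98\,n^4r^2}{\delta\,\epsilon^4}\,D^{2\lceil n^{1/k}\rceil}$$
*Pauli observables, with $2^n$ shots each. For every $\rho\in\mathbb S(n,r,R)$, its output satisfies $\widehat\rho\succeq0$ and $\|\widehat\rho-\rho\|_F\le\epsilon$ with probability at least $1-\delta$.*

Taking $R=1$ shows that Corollary 1(a) holds with shot noise, as does Corollary 1(c) with $n^{O(1)}$ in place of $n^{1+o(1)}$. Taking $R=2^n$ and $k=\lceil\log n\rceil$ gives $\operatorname{poly}(n,r,1/\epsilon,1/\delta)$ settings for every MPO density matrix. As in [1], the error is absolute and the total number of copies remains exponential.

## V. Technical Lemmas

**Lemma 1.** *Let $\sigma\succeq0$ act on $\mathcal H_A\otimes\mathcal H_B$ and be a sum of $g$ product operators. Its marginal $\sigma_A$ satisfies*
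$$\|\sigma\|\le\sqrt g\,\|\sigma_A\|,\qquad \operatorname{rank}\sigma_A\le\sqrt g\,\operatorname{rank}\sigma .$$

*Proof.* Take a unit vector with Schmidt decomposition $\psi=\sum_ja_j|j\rangle|j\rangle$. Put $G=\sum_ja_j|j\rangle\langle j|$ and $\Phi=\sum_j|j\rangle|j\rangle$. The positive semidefinite matrix $\sigma'=(G\otimes I)\sigma(G\otimes I)$ has an operator Schmidt decomposition $\sum_{l\le g}\lambda_lA_l\otimes B_l$, with $\lambda_l\ge0$ and Frobenius-orthonormal factors. By Cauchy–Schwarz, $|\langle\Phi|A_l\otimes B_l|\Phi\rangle|\le1$. Hence
$$\langle\psi|\sigma|\psi\rangle=\langle\Phi|\sigma'|\Phi\rangle\le\sum_l\lambda_l\le\sqrt g\,\|\sigma'\|_F\le\sqrt g\operatorname{Tr}\sigma'=\sqrt g\operatorname{Tr}(G^2\sigma_A)\le\sqrt g\,\|\sigma_A\|.$$

For the second claim, conjugate $\sigma$ by $(\sigma_A^+)^{1/2}\otimes I$. The marginal of the result is a projector. The result therefore has trace $\operatorname{rank}\sigma_A$, norm at most $\sqrt g$, and rank at most $\operatorname{rank}\sigma$. ∎

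**Lemma 2.** *All admissible cuts give the same extension. If $J$ is flat and the specified values are those of $\mathcal T$, then an admissible cut exists and the extension is $\mathcal T_J$.*

*Proof.* Let $\mathcal F$ be the partially specified tensor and $\mathcal F^c$ its extension at $c$. Admissibility gives $B=AA^+B$ and $C=CA^+A$. The completed matrix (2) therefore equals
$$\begin{pmatrix}I\\ CA^+\end{pmatrix}(A\ \ B)=\begin{pmatrix}A\\ C\end{pmatrix}(I\ \ A^+B).$$

Let $c<c'$ be admissible. Write a string as $(x,y,z)$, with parts on $[i,c]$, $[c+1,c']$ and $[c'+1,j]$. Let $x_0$ range over first parts with an identity at $i$, and $z_0$ over last parts with an identity at $j$. The first factorization at $c$ and the second at $c'$ give matrices $\Lambda,\Lambda'$ such that, for all strings,
$$\mathcal F^c(x,y,z)=\sum_{x_0}\Lambda(x,x_0)\mathcal F(x_0,y,z),\qquad \mathcal F^{c'}(x,y,z)=\sum_{z_0}\mathcal F(x,y,z_0)\Lambda'(z_0,z).$$
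Both extensions agree with $\mathcal F$ wherever it is specified, so each identity can be substituted into the other. Both extensions then equal
$$\sum_{x_0,z_0}\Lambda(x,x_0)\mathcal F(x_0,y,z_0)\Lambda'(z_0,z).$$

Finally, suppose $h_c(J)=h_c(J^\circ)$. Then $c$ is admissible by (1). If $M$ is the true last block, block elimination gives $h_c(J)=\operatorname{rank}A+\operatorname{rank}(M-CA^+B)$. Thus $M=CA^+B$. ∎

The next lemma uses the ring $\mathbb A=\mathbb Z[\mathrm i,\tfrac12]$, which contains $1/(1+\mathrm i)$ and is closed under conjugation. Up to units, $1+\mathrm i$ is the only Gaussian prime dividing $2$. Consequently, for every integer $a$,
$$z\in\mathbb A,\quad |z|^2=2^a\quad\Longrightarrow\quad z\in(1+\mathrm i)^a\{\pm1,\pm\mathrm i\}. \tag{3}$$

**Lemma 3.** *Let $w=\lceil\log k\rceil+1$ and $q=2^w$, and put*
$$\alpha=\frac{|0\rangle+|1\rangle}{1+\mathrm i}\otimes|0^{w-1}\rangle,\qquad \beta=\frac{|0\rangle-|1\rangle}{1+\mathrm i}\otimes|0^{w-1}\rangle .$$
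*There are unit vectors $\omega_1,\dots,\omega_k\in\mathbb A^q$ such that every $w$-qubit Pauli string $P$ satisfies:*

*(i) $|\langle\omega_d|P|\omega_e\rangle|^2=1/q$ for $d\ne e$;*

*(ii) $|\langle\omega_1|P|\alpha\rangle|^2=|\langle\omega_1|P|\beta\rangle|^2=1/q$;*

*(iii) for $d\ge2$, one of $|\langle\omega_d|P|\alpha\rangle|^2$ and $|\langle\omega_d|P|\beta\rangle|^2$ equals $0$ and the other equals $2/q$.*

*Proof.* We use the standard construction of mutually unbiased bases [17]. The nonidentity strings split into $q+1$ classes of $q-1$ commuting strings, and one class consists of the nonidentity strings over $\{I,Z\}$. Each class, together with the identity, is closed under products up to sign. A joint unit eigenvector of a class has expectation $\pm1$ on that class and $0$ on all other nonidentity strings.

The expectations of $\alpha$ and $\beta$ are supported on $\mathbb L=\{I,X\}\otimes\{I,Z\}^{\otimes(w-1)}$. There they all equal $1$, except that $\beta$ has value $-1$ on the $q/2$ strings starting with $X$.

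These $q/2$ strings lie in distinct classes, because they lie outside the $Z$ class and the product of any two lies inside it. Hence $q/2\ge k$ classes meet $\mathbb L$ in exactly one string, which starts with $X$. Apart from these and the $Z$ class, there are $q/2\ge1$ further classes, and they miss $\mathbb L$.

Choose $\omega_1$ as a joint eigenvector of a class of the latter kind. Choose $\omega_2,\dots,\omega_k$ from distinct classes of the former kind. The projector $\Pi_d$ onto $\omega_d$ is $1/q$ times a signed sum of strings, of which only the identity is diagonal. Its entries lie in $\mathbb A$ and its diagonal entries equal $1/q$. We may therefore take $\omega_d=(1+\mathrm i)^w\Pi_d|0^w\rangle\in\mathbb A^q$.

For every string $P$, the vector $P\omega_d$ is a joint eigenvector of the same class as $\omega_d$. All three claims follow by taking $\phi=P\omega_d$ in
$$|\langle\phi|\phi'\rangle|^2=\frac1q\sum_{P'}\langle\phi|P'|\phi\rangle\langle\phi'|P'|\phi'\rangle .$$
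In (i) and (ii), only the identity contributes. In (iii), one more string contributes, with opposite signs for $\alpha$ and $\beta$. ∎

## Proof of Theorem 3

If $n<3^k$, the stated bound is less than one, and at least one query is clearly needed. Assume $n\ge3^k$ and set $b=\lfloor\frac23n^{1/k}\rfloor-1\ge1$.

*Construction of the states.* Take the complete $b$-ary tree of height $k$, with leaves at height $0$. Give each node a register of $w$ qubits, with $w$ as in Lemma 3. Arrange the registers in preorder, so that each subtree occupies an interval. Since $w\le k\le(3/2)^k$, the tree uses at most $w(b+1)^k\le n$ qubits. The remaining qubits are set to $|0\rangle$ and contribute only known factors to the answers.

Let $N_v$ be the number of qubits in the subtree of $v$. Give each node an independent uniform phase $s_v\in\{\pm1,\pm\mathrm i\}$. Define
$$\Gamma_v^d=\omega_d\otimes\bigotimes_u\Gamma_u^{d+1}\qquad(1\le d\le k-\operatorname{height}(v)),$$
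$$\Psi_v=\frac1{1+\mathrm i}\Big(\alpha\otimes\bigotimes_u\Gamma_u^1+s_v\,\beta\otimes\bigotimes_u\Psi_u\Big). \tag{4}$$
Here and below, $u$ ranges over the children of $v$, and empty products equal $1$. All these vectors have entries in $\mathbb A$. They are unit vectors because $\alpha\perp\beta$. The vectors $\Gamma_v^d$ do not depend on the phases. The target state is $\Psi_{\rm root}$.

*Bounding the bond dimension.* At a leaf, $\Psi_v$ is a product state. At an internal node, fix a cut. The first term of (4) is a product over registers, so its Schmidt rank is at most $\sqrt q$. The second term has the Schmidt rank of the one $\Psi_u$ that is cut, or rank one if none is cut. By induction and $q<4k$, the Schmidt ranks of $\Psi_{\rm root}$ are at most $1+k\sqrt q\le3k^{3/2}$. Its density matrix lies in $\mathbb S(n,9k^3,1)$.

*Location of the zeros.* We claim that every string $P$ on the subtree of $v$ has the following properties, whenever the vectors involved are defined.

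- **(A)** For $d\ge2$, $|\langle\Gamma_v^d|P|\Psi_v\rangle|^2=2^{-N_v}$.
- **(B)** For any values of the phases strictly below $v$, exactly one value of $s_v$ gives $\langle\Gamma_v^1|P|\Psi_v\rangle=0$.

We use induction on the height. Write $P=P_0\otimes\bigotimes_uP_u$. For $d\ge1$,
$$(1+\mathrm i)\langle\Gamma_v^d|P|\Psi_v\rangle=\langle\omega_d|P_0|\alpha\rangle\prod_u\langle\Gamma_u^{d+1}|P_u|\Gamma_u^1\rangle+s_v\langle\omega_d|P_0|\beta\rangle\prod_u\langle\Gamma_u^{d+1}|P_u|\Psi_u\rangle .$$
Both products over $u$ have squared modulus $2^{-(N_v-w)}$. For the first, apply Lemma 3(i) on each register, where the two indices differ by $d$. For the second, apply (A) to the children.

If $d\ge2$, Lemma 3(iii) leaves exactly one nonzero term, of squared modulus $2\cdot2^{-N_v}$. This proves (A).

If $d=1$, Lemma 3(ii) shows that the right side is $z+s_vz'$, where $z,z'\in\mathbb A$ do not depend on $s_v$ and $|z|^2=|z'|^2=2^{-N_v}$. By (3), $-z/z'$ is a fourth root of unity. This proves (B).

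*Information in one query.* Put $E_v(P)=\langle\Psi_v|P|\Psi_v\rangle$. Expanding (4) gives
$$\begin{aligned}E_v(P)={}&\tfrac12\langle\alpha|P_0|\alpha\rangle\prod_u\langle\Gamma_u^1|P_u|\Gamma_u^1\rangle+\tfrac12\langle\beta|P_0|\beta\rangle\prod_uE_u(P_u)\\&+\operatorname{Re}\Big(s_v\langle\alpha|P_0|\beta\rangle\prod_u\langle\Gamma_u^1|P_u|\Psi_u\rangle\Big).\end{aligned} \tag{5}$$
Say that a string *hits* an internal node $v$ if its restrictions satisfy $\prod_u\langle\Gamma_u^1|P_u|\Psi_u\rangle\ne0$. The phases of the $b$ children are independent. By (B), for a fixed string $P$ and a node $v$ of height $h\ge1$,
$$\Pr\big[P\text{ hits }v\ \big|\ \text{all phases at heights}\le h-2\big]=(3/4)^b. \tag{6}$$

For $1\le t\le k$, let $E^{(t)}(P)$ be the value obtained at the root from (5) after deleting the last term at every node of height at least $t$. It depends only on phases at heights at most $t-1$. It equals the true answer if $P$ hits no node of height at least $t$.

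*Simulation of the rounds.* Take a scheme as in Definition 1 with at most $m$ queries. Run it with the answers $E^{(t)}$ in round $t$. If these answers make it exceed its budget or leave it undefined, stop with output zero.

In this simulation, the queries of round $t$ depend only on internal randomness and on phases at heights at most $t-2$. Hence (6) applies to each such query and each node of height at least $t$. There are fewer than $n$ internal nodes, so the probability that any such hit occurs is at most $mn(3/4)^b$. If none occurs, the simulated and real runs coincide, by induction on the round.

The simulated output is independent of $s_{\rm root}$. Replacing $s_{\rm root}$ by its negative gives an orthogonal state, whose density matrix is at Frobenius distance $\sqrt2$. No output is within $1/2$ of both, so the simulation succeeds with probability at most $1/2$. Therefore
$$\tfrac23\le\tfrac12+mn(3/4)^b .$$
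Using $b\ge\frac23n^{1/k}-2$ and $(4/3)^{2/3}>2^{1/4}$, we obtain
$$m\ge\frac{(4/3)^b}{6n}\ge\frac{9}{96\,n}\,2^{n^{1/k}/4}\ge\frac{2^{n^{1/k}/4}}{11n}.\qquad∎$$

## Proof of Theorem 4

*Soundness and cost.* The known intervals are closed under taking subintervals. Suppose their stored marginals are correct. When $J$ passes verification, $\operatorname{range}(\widehat\rho_{J^\circ})=V_{J^\circ}$. Proposition 1(b) gives $V_J\subseteq W_J$, and Proposition 1(c) recovers the true $\rho_J$. Thus all stored marginals remain correct.

By induction on length, each prediction restricts to the predictions on its subintervals. The two predictions used in an extension therefore agree on their overlap, and the prediction step is well defined.

Each round treats at most $n(n+1)/2$ intervals, with at most $(4rR)^2$ queries each. This gives the stated count.

*Bounding the nesting of critical intervals.* Let $\Delta(J)$ be the largest $t$ for which $J$ contains critical intervals $J_1,\dots,J_t$ with $J_{s-1}\subseteq J_s^\circ$ for $2\le s\le t$. Only the empty interval has $\Delta=0$.

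Given such a chain, choose a site $c\in J_1$. For $s\ge2$, the cut after $c$ lies inside $J_s$. Criticality and (1) give
$$h_c(J_s)>h_c(J_s^\circ)\ge h_c(J_{s-1}).$$
Since all these ranks lie between $1$ and $r$,
$$\Delta([1,n])\le r. \tag{7}$$

*Progress in each round.* We prove two statements by induction on $t$.

- $(\mathrm P_t)$: the $t$-th prediction step gives $\widehat\rho_J=\rho_J$ whenever $\Delta(J)<t$.
- $(\mathrm K_t)$: after round $t$, every $J$ with $\Delta(J^\circ)<t$ is known.

Statement $(\mathrm P_1)$ concerns only the empty interval.

Assume $(\mathrm P_t)$, and let $J$ be nonempty with $\Delta(J^\circ)<t$. The prediction on $J^\circ$ is correct, and its rank is at most $rR$ by Proposition 1(a). Hence $J$ is queried. Every proper subinterval $K$ has $K^\circ\subseteq J^\circ$, so by induction on length it is known when $J$ is processed. Thus $J$ passes verification, which proves $(\mathrm K_t)$.

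Assume $(\mathrm K_t)$, and let $J$ be nonempty with $\Delta(J)\le t$. If $J$ is known, its prediction is correct. A critical $J$ is known, because it extends every chain in $J^\circ$ and so $\Delta(J^\circ)<t$. In the remaining case $J$ is flat. Its two maximal proper subintervals are predicted correctly by induction on length, and Lemma 2 gives $\widehat\rho_J=\rho_J$. This proves $(\mathrm P_{t+1})$.

By (7) and $(\mathrm P_{r+1})$, the output is $\rho$. ∎

## Proof of Theorem 5

Use the tree of Algorithm 1, with $b=\lceil n^{1/k}\rceil$. Set
$$\tau=\frac{\epsilon^2}{7nr},\qquad L=\Big\lceil\frac{2nD^{2b}}{\delta\tau^2}\Big\rceil .$$

*Estimation at one node.* Form $W=W_J$ from the spaces $U_K$ of the children, and let $S=W^\dagger\rho_JW$. If $W=\{0\}$, set $U_J=\{0\}$ without measuring. Otherwise draw $L$ independent strings from
$$\pi(P)=\frac{\|W^\dagger PW\|_F^2}{2^{|J|}(\dim W)^2},\qquad P\in\mathbb P_J .$$
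These weights sum to one by Parseval's identity. For each drawn string, let $y$ be the mean of $2^n$ fresh shots, and form $M=2^{-|J|}\,y\,W^\dagger PW/\pi(P)$. Conditionally on earlier rounds, $\mathbb E M=S$ and
$$\mathbb E\|M\|_F^2\le(\dim W)^2\,2^{-|J|}\sum_{P\in\mathbb P_J}\big(\mathcal T(P)^2+2^{-n}\big)\le2(\dim W)^2 .$$

Let $\widehat S$ be the average of the $L$ matrices. Let $U_J\subseteq W_J$ be spanned by its eigenvectors with eigenvalues above $2\tau$. Abort if $\dim U_J>D$.

Until an abort, $\dim W\le D^b$. Markov's inequality then shows that $\|\widehat S-S\|_F\le\tau$ except with probability $\delta/n$. On this event, $\dim U_J$ is at most the number of eigenvalues of $S$ above $\tau$. That number is at most $1/\tau$, and at most $rR$ by Proposition 1(a), so this node does not abort.

With probability at least $1-\delta$, these estimates hold at all nodes, and we assume so from now on. The number of observables is at most $(n-1)L\le2n^2D^{2b}/(\delta\tau^2)$, as claimed.

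*Bounding the discarded part.* Let $\Pi_J$ project onto $U_J$, and let $\Xi_J$ project onto the orthogonal complement of $U_J$ in $W_J$. Extend both by the identity outside $J$. By construction, $\|\Xi_J\rho_J\Xi_J\|\le3\tau$. The matrix $\Xi_J\rho\,\Xi_J$ is a sum of $r^2$ product operators across $J$ and its complement. Lemma 1 gives
$$\|\rho^{1/2}\Xi_J\rho^{1/2}\|=\|\Xi_J\rho\,\Xi_J\|\le3r\tau .$$

The projectors of the children $K$ of $J$ commute, so
$$I-\Pi_J=\Xi_J+I-\prod_K\Pi_K\preceq\Xi_J+\sum_K(I-\Pi_K).$$
Iterating, the root projector $\Pi$ satisfies $I-\Pi\preceq\sum_J\Xi_J$, where the sum is over internal nodes. Hence
$$\|\rho-\Pi\rho\Pi\|_F^2\le2\|(I-\Pi)\rho\|_F^2=2\operatorname{Tr}\big(\rho\cdot\rho^{1/2}(I-\Pi)\rho^{1/2}\big)\le6nr\tau .$$

*Output.* At the root, return $\widehat\rho=\Pi W\widehat SW^\dagger\Pi\succeq0$. The difference $\widehat\rho-\Pi\rho\Pi$ has Frobenius norm at most $\tau$ and is orthogonal to $\rho-\Pi\rho\Pi$. Therefore $\|\widehat\rho-\rho\|_F^2\le\tau^2+6nr\tau\le\epsilon^2$. ∎

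## VI. Conclusion and Discussion

In this paper, we studied how the cost of completing a Pauli coefficient tensor depends on the number of adaptive rounds. For pure states of sufficiently large fixed bond dimension, $k$ rounds cost $2^{\Theta(n^{1/k})}$ settings. The cost becomes polynomial after $r^{\Theta(1)}$ rounds, regardless of the system size, and linear in $n$ under full adaptivity.

Three questions remain open. First, we place the number of rounds needed for polynomial cost between $(r/9)^{1/3}$ and $r$, and we do not determine its exponent. Second, Theorem 4 uses exact rank and equality tests, and we do not prove a finite-shot version of it. Third, Theorem 3 concerns the completion model of [1], in which a setting reveals one coefficient. It does not cover experiments that keep all $n$ single-qubit outcomes or rotate the local measurement axes.
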